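\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\def\f{\mathbf f}
\def\u{\mathbf u}
\def\v{\mathbf v}
\def\w{\mathbf w}
\def\y{\mathbf y}
\def\B{\mathbf B}
\def\HH{\mathbf H}
\def\M{\mathbf M}
\def\N{\mathbf N}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\X{\mathfrak X}
\def\Y{\mathfrak Y}
\def\cP{\mathcal P}
\def\tr{\mathrm{tr}}
\def\supp{\mathrm{supp}}
\def\argmax{\mathrm{argmax}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\bf Linear Convergence of Randomized Exchanges\\ on Continuous Design Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that exchanges of weight between pairs of points suffice to compute optimal approximate designs at a linear rate on a continuous design space. The method is the randomized exchange algorithm REX with one point added to each batch, namely a maximizer of a randomly perturbed sensitivity function. The rate is global and does not depend on the size of the support. The same rate holds on every grid, down to the order of the discretization error. The result covers $D$-, $A$- and $I$-optimality and Kiefer's smooth criteria. The only structural assumption is that the optimal sensitivity function decays at least quadratically away from finitely many maximizers. Optimal designs may be non-unique and may use boundary points. We show that at a smooth interior support point the quadratic decay is necessary for a uniform linear rate of optimal exchanges. We also show that without the added point the number of iterations can grow polynomially in the inverse accuracy.
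\end{abstract}

\textbf{Keywords:} optimal approximate design of experiments, exchange algorithm, continuous design space, linear convergence, random reshuffling

\section{Introduction}

This paper studies how quickly exchange algorithms approach an optimal approximate design when the design space is a continuum, or a very fine discretization of one.
\bigskip

Consider a regression model with uncorrelated errors, a compact design space $\X$, and continuous regressors $\f:\X\to\R^m$ whose values span $\R^m$. Put $\HH(x)=\f(x)\f'(x)$. We identify points with equal $\HH(x)$ and measure distances by $|x-y|=\|\HH(x)-\HH(y)\|$, using the Frobenius norm.

A design $\w$ is a probability measure on $\X$ with finite support and weights $w_x$. We write $w(V)$ for the weight of a set $V$, and $\ip{\phi}{\w}=\sum_x w_x\phi(x)$ for a function $\phi$. The information matrix of $\w$ is $\M(\w)=\sum_x w_x\HH(x)$.
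\bigskip

We maximize $\Psi(\M(\w))$. Throughout, the criterion $\Psi$ is twice continuously differentiable on the positive definite matrices, with a positive definite gradient and a negative definite Hessian. At singular matrices it tends to, and equals, $-\infty$. The examples of interest are $\log\det\M$ ($D$-optimality), $-\tr(\M^{-p})$ with $p>0$ (Kiefer's criteria, including $A$-optimality), and $-\tr(\mathbf W\M^{-1})$ with $\mathbf W$ positive definite ($I$-optimality).

The optimal information matrix $\M^*$ is unique. The \emph{gap} and the \emph{sensitivity function} of a design are
\[
h(\w)=\Psi(\M^*)-\Psi(\M(\w)),\qquad g_\w(x)=\f'(x)\,\nabla\Psi(\M(\w))\,\f(x).
\]
For $D$-optimality, $g_\w$ is the variance function and the efficiency of $\w$ is $\exp(-h(\w)/m)$.
\bigskip

Let $\B=\nabla\Psi(\M^*)$ and $g^*(x)=\f'(x)\B\f(x)$. Define
\[
\rho(x)=\max_\X g^*-g^*(x),\qquad Z=\{x\in\X:\rho(x)=0\},\qquad \zeta(x)=\min_{z\in Z}|x-z|.
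\]
By the equivalence theorem (e.g., \cite{Puk}), all optimal designs are supported on the \emph{contact set} $Z$. Our structural assumption is
\begin{equation}
Z=\{z_1,\dots,z_s\}\text{ is finite, and }\rho\ge\kappa\,\zeta^2\text{ on }\X\text{ for some }\kappa>0. \tag{Q}
\end{equation}
It holds, for instance, for polynomial regression on an interval and for the full quadratic model on a cube (Section \ref{S:models}).

\subsection{Rates of convergence of methods for computing optimal designs}

The vertex exchange method of B\"ohning \cite{Boh} improves a design by moving the optimal amount of weight between two points. Harman, Filov\'a and Richt\'arik \cite{HFR} arranged such exchanges in randomly ordered batches. Their algorithm REX performs very well on large grids, and they proved that it converges for $D$-optimality. They left general criteria and continuous design spaces to future work, and noted the lack of theory for the random ordering. Somogyi, Rosa and Harman \cite{SRH} simplified REX by removing its leading exchange and the associated safeguard. We use this simplified form.
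\bigskip

On a finite design space, linear rates are known for away-step and pairwise Frank--Wolfe methods \cite{AST,LJJ}. The closest result to ours is that of Harman \cite{Har}, who proves almost sure convergence and a geometric bound on the expected gap for a batch exchange algorithm of the REX type, for a class of compound determinant criteria. All these results concern a given finite set. Constants such as the pyramidal width of \cite{LJJ} degenerate when a curved set is discretized more and more finely. Methods that apply only the usual vertex direction steps have a guarantee of order $1/t$ on a continuum.
\bigskip

Linear rates on a continuum have required stronger operations. Pieper and Walter \cite{PW}, Flinth, de Gournay and Weiss \cite{FGW}, and Bredies et al.\ \cite{BCFW} re-optimize all weights exactly after each insertion of points. Hnatiuk and Walter \cite{HW} permit inexact re-optimization, supplemented by local updates and by estimates of the constants of the problem. Chizat \cite{Chi} moves the support points by gradient steps. These rates are local or asymptotic, and they assume a unique non-degenerate optimum. Uniqueness fails already for the quadratic model on the three-dimensional cube.

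\subsection{Summary of contributions}

In Section \ref{S:prex}, we add one randomly chosen point to the batch of REX and state the main result, Theorem \ref{T:main}. Under (Q), each iteration reduces the expected gap by a fixed factor. The factor is the same on $\X$ and on all its discretizations, and it does not depend on the number of support points. Thus accuracy $\epsilon$ on a continuum costs $O(\log(1/\epsilon))$ maximizations of a quadratic form in $\f(x)$ and $O(\log^2(1/\epsilon))$ two-point exchanges. As far as we know, this is the first linear rate on a continuous design space for a method whose only updates are two-point exchanges of weight.
\bigskip

In Section \ref{S:models}, we verify (Q) for standard models, and show that neither the quadratic decay nor the added point can be dispensed with. The proofs of the theorem and of the two lower bounds are in the Appendix.

\section{Perturbed randomized exchange algorithm}\label{S:prex}

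\subsection{PREX}

The algorithm works on a closed candidate set $\Y\subseteq\X$, which can be a grid or $\X$ itself. The \emph{optimal exchange} between $k$ and $l$ moves from $k$ to $l$ the weight $\alpha\in[-w_l,w_k]$ that maximizes the criterion. It does nothing if $k=l$. For $D$-, $A$- and $I$-optimality, $\alpha$ has a closed form \cite{Boh,HFR}.

Fix a batch size $L\ge2$. One iteration of the \emph{perturbed randomized exchange algorithm} (PREX) transforms a design $\w$ supported in $\Y$ as follows.

\begin{enumerate}
\item {\bf Greedy point.} Put $g=g_\w$. Find $l^+\in\argmax_{x\in\Y}\,g(x)$ and put $\bar g=g(l^+)$.

\item {\bf Perturbed point.} Let $\sigma\ge0$ be the unique solution of
\begin{equation}\label{sigma}
\sum_k w_k\,\big(\bar g-g(k)-\sigma\big)_+=\sigma^2 .
\end{equation}
Draw a symmetric matrix $\N$ with independent standard normal entries on and above the diagonal, and find
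\[
\tilde l\in\argmax_{x\in\Y}\,\big\{g(x)+\sigma\,\f'(x)\N\f(x)\big\}.
\]

\item {\bf Batch.} Take any set of at most $L$ points of $\Y$ that contains $l^+$ and $\tilde l$. Then draw independent uniform random orderings of the batch and of $\supp(\w)$.

\item {\bf Passes.} For each $l$ in the batch, in order, perform a \emph{pass with hub $l$}: go through the ordered list of support points $k$, and carry out the optimal exchange between $k$ and $l$.
\end{enumerate}

Ties are broken by any measurable rule. Equation \eqref{sigma} is solved by sorting the values of $g$ on the support. If the batch is instead the set of the $L$ points of a finite $\Y$ with the largest values of $g$, the iteration is that of REX in the form of \cite{SRH}. Appending $\tilde l$ to that batch costs one further evaluation of a quadratic form on $\Y$. On a continuum one can simply use the batch $\{l^+,\tilde l\}$. No constant of the problem has to be known.

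\subsection{Rate of convergence}

We measure the discretization error of $\Y$ by
\[
\Delta(\Y)=\max_{z\in Z}\ \min_{x\in\Y}\ \big\{\rho(x)+|x-z|^2\big\}.
\]
It is zero if $Z\subseteq\Y$. The gap $h$ always refers to the optimum on all of $\X$.

\begin{theorem}\label{T:main}
Assume {\rm(Q)} and let $\bar h>0$. There are constants $c_0\in(0,1)$ and $C_0<\infty$, depending only on $\X$, $\f$, $\Psi$ and $\bar h$, with the following property. Let $\Y\subseteq\X$ be closed, let $L\ge2$, and let $\w^0$ be any design supported in $\Y$ with $h(\w^0)\le\bar h$. Then the iterates of PREX satisfy
\begin{equation}\label{contr}
\E\big[h(\w^{t+1})\mid\w^0,\dots,\w^t\big]\le\Big(1-\frac{c_0}L\Big)h(\w^t)\qquad\text{whenever }h(\w^t)>C_0\Delta(\Y).
\end{equation}
Consequently, for all $t\ge0$ and all positive $\epsilon\ge C_0\Delta(\Y)$,
\begin{equation}\label{rate}
\E\,h(\w^t)\le\Big(1-\frac{c_0}L\Big)^t h(\w^0)+C_0\Delta(\Y),\qquad
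\mathbb P\big(h(\w^t)>\epsilon\big)\le\Big(1-\frac{c_0}L\Big)^t\frac{h(\w^0)}\epsilon .
\end{equation}
\end{theorem}

The bounds remain valid if further ascent steps within $\Y$, such as B\"ohning's exchange, are inserted between the iterations.

\begin{corollary}
Assume {\rm(Q)}. Fix $\bar h$, $L$, the size $K_0$ of the initial support, and a probability of success less than one.
\begin{enumerate}
\item[(i)] If $Z\subseteq\Y$, in particular if $\Y=\X$, then PREX reaches gap $\epsilon$ in $O(\log(1/\epsilon))$ iterations and $O(\log^2(1/\epsilon))$ exchanges, uniformly in $\Y$.
\item[(ii)] Let $\X$ be a box in $\R^d$, let $\f$ be twice continuously differentiable, and let $\Y$ be the grid with $n^{1/d}$ equally spaced levels of each factor, endpoints included. Then PREX reaches gap $O(n^{-2/d})$ in $O(\log n)$ iterations. For criteria with closed-form exchanges this takes $O(n\log n)$ operations.
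\end{enumerate}
\end{corollary}

\begin{proof}
After $t$ iterations the support has at most $K_0+Lt$ points, so (i) follows from \eqref{rate}. For (ii), each $z\in Z$ lies in the relative interior of a face of the box and minimizes $\rho$ on that face. The nearest grid point $x$ of the face therefore has $\rho(x)+|x-z|^2=O(n^{-2/d})$.
\end{proof}

\subsection{Idea of the proof and connection to existing literature}

Near the optimum, the weight is gathered in clusters around the contact points. The gap $h$ has two sources: the clusters may have wrong total weights, and the weight may be badly placed within a cluster. In the second case the relevant differences of sensitivity can be as small as $h$. An exchange between clusters then gains only about $h^2$. An exchange within the cluster acts over a distance of about $\sqrt h$ and gains about $h$. The proof has three ingredients.

\begin{enumerate}
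\item {\bf Perturbation.} The highest points of $g$ can all lie in a cluster that needs no repair. If $\sigma$ is at least of order $\sqrt h$, the hub $l^+$ makes sufficient progress anyway. Otherwise, noise of size $\sigma$ is large enough to select the right cluster and too small to spoil the position of the hub within it. Perturbed linear maximization is familiar from online learning \cite{KV}. The value of exchanges between nearby points was recognized by Yu \cite{Yu}, and moving a cluster onto its peak is central to the analysis in \cite{PW}. On the spectrahedron, Garber \cite{Gar} overcomes a similar $h^2$ obstacle by a pairwise step specific to that set.

\item {\bf Random reshuffling.} Many small exchanges early in a pass might alter $g$, with almost no gain, so much that the later exchanges become useless. The standard estimate of this effect loses a factor equal to the size of the support. Since the support can grow in every iteration, that loss would destroy the linear rate. Lemma \ref{L:pass} uses the random order to avoid it.

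\item {\bf Non-unique optima.} We treat these with Hoffman's bound \cite{Hof}, as Beck and Shtern \cite{BS} did for polytopes. Here the bound is applied only to the contact set, so its constant does not depend on $\Y$.
\end{enumerate}

\section{Models and comparisons}\label{S:models}

\subsection{Quadratic models}

Consider the full quadratic model on $[-1,1]^d$, which is the structured test problem of \cite{HFR}. Let $\Psi$ be invariant under sign changes of the factors. This is true for $D$-optimality, for Kiefer's criteria, and for $I$-optimality with the uniform measure.

Since $\M^*$ is unique, $g^*$ is even in each variable. It is therefore a quadratic polynomial in $u_i=x_i^2$, and we can write
\[
g^*(x)=q(u_1,\dots,u_d)-\sum_i\gamma_iu_i(1-u_i),
\]
where $q$ is affine in each variable and each $\gamma_i>0$ is a diagonal entry of $\B$. On $[0,1]^d$ the function $q$ attains its maximum at a vertex, where it agrees with $g^*$. Hence
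\[
\rho(x)\ge\sum_i\gamma_ix_i^2(1-x_i^2).
\]
Thus $Z\subseteq\{-1,0,1\}^d$ and $\rho$ grows at least quadratically near $Z$. Since $\HH$ is Lipschitz and $\X$ is compact, (Q) holds. In particular, PREX converges with one and the same linear rate on the cube and on all grids containing $\{-1,0,1\}^d$.

\subsection{Polynomial and other models}

For polynomial regression of degree $m-1\ge1$ on an interval, and any of our criteria, $\rho$ is a polynomial of degree exactly $2m-2$. It is non-negative on the interval and has at least $m$ zeros there. Counting multiplicities shows that both endpoints are simple zeros and the remaining zeros are double. So (Q) holds. Condition (Q) also holds trivially for every finite $\X$.

\subsection{Further remarks on the assumptions}

\textbf{Quadratic decay is necessary.} At a smooth interior contact point, (Q) asks that the Hessian of $\rho$ be non-singular. If this fails at a support point, no way of selecting the pairs gives a bound of the form \eqref{rate}.

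\begin{proposition}\label{P:nec}
Let $\X\subset\R^d$ and let $Z$ consist of $s<\infty$ points. Let $z$ be an interior point of $\X$ in the support of an optimal design, with $\HH$ twice continuously differentiable near $z$. Suppose that along some direction $\v$ the first derivative of $\HH$ at $z$ is non-zero and the second derivative of $\rho$ at $z$ is zero.

Consider initial designs with at most $s+1$ support points and gap at most $\bar h$, and any method whose iteration $t$ consists of at most $n_t$ optimal exchanges, where $n_t$ is a fixed polynomial in $t$. There are no constants $C<\infty$ and $c\in(0,1)$ such that $\E\,h(\w^t)\le C(1-c)^th(\w^0)$ for all $t$ and all these initial designs.
\end{proposition}

\noindent\textbf{The greedy batch alone does not suffice.} Theorem \ref{T:main} is false for REX itself, whatever its batch size.

\begin{proposition}\label{P:rex}
For every $L\ge1$ there are a $D$-optimal design problem with $m=2$ satisfying {\rm(Q)} and a constant $c>0$ with the following property. For every sufficiently small $\epsilon>0$ there are a finite set $\Y\supseteq Z$ and an initial design with gap $O(\epsilon)$ such that REX, in the form of \cite{SRH} with batches of size $L$, satisfies
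\[
\mathbb P\big(h(\w^t)>\epsilon\text{ for all }t\le c\,\epsilon^{-1/2}\big)\ge\tfrac12 .
\]
\end{proposition}

On the same inputs, PREX reaches gap $\epsilon$ with any fixed probability below one in a number of iterations that does not depend on $\epsilon$.
\bigskip

\noindent\textbf{Limitations.} Infinite contact sets, such as those of quadratic regression on a ball, are not covered. On a continuum we assume that the maximizations in steps 1 and 2 can be carried out. The constant $c_0$ has not been optimized, and the last case of the proof makes its inverse doubly exponential in $s$. The theorem therefore describes the dependence on the accuracy, the grid and the support, but it gives no useful bound in terms of $m$. We have not tested PREX numerically.

\section{Conclusions}

Randomly ordered two-point exchanges converge linearly on a continuous design space, provided that the batch contains a suitably perturbed maximizer of the sensitivity function. They need no inner optimization over the weights, no derivatives with respect to the design points, and no rule for merging nearby points.

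The proof uses the design structure only through the curvature bounds \eqref{curv} and the separation property \eqref{sep} below. It therefore applies equally to the maximization of a smooth strongly concave function over the convex hull of any compact set in a Euclidean space, whenever (Q) holds and each contact point is a vertex of the convex hull of $Z$. An extension to contact sets of positive dimension remains open.

\appendix

\section{Proof of Linear Convergence}

All designs considered here have gap at most $\bar h$. Their information matrices form a compact convex set of positive definite matrices. On this set there are $0<\mu\le\Lambda$ such that
\begin{equation}\label{curv}
\mu\|\mathbf A\|^2\le-\nabla^2\Psi(\M)[\mathbf A,\mathbf A]\le\Lambda\|\mathbf A\|^2\qquad\text{for all symmetric }\mathbf A.
\end{equation}
Let $D$ be the diameter of $\X$. The letters $c$ and $C$ denote positive constants that depend only on $\X,\f,\Psi,\bar h$ and may change from line to line. The \emph{gain} of an operation is the increase of the criterion that it produces.

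\subsection{One exchange and one pass}

\begin{lemma}\label{L:one}
Let $k\in\supp(\w)$, $a=g_\w(l)-g_\w(k)>0$ and $r=|k-l|$. The optimal exchange moves a weight $\alpha>0$ from $k$ to $l$, and its gain is at least
\[
\frac12\min\Big\{w_ka,\frac{a^2}{\Lambda r^2}\Big\}\ \ge\ \frac{\mu}{2\Lambda}\,\alpha a .
\]
\end{lemma}

\begin{proof}
Let $\phi(\xi)$ be the criterion value after moving weight $\xi$. The function $\phi$ is concave with $\phi'(0)=a$, so $\alpha>0$ and $\phi$ increases on $[0,\alpha]$. On this interval \eqref{curv} gives
\[
a-\Lambda r^2\xi\le\phi'(\xi)\le a-\mu r^2\xi .
\]
Moreover $\phi'(\alpha)\ge0$, with equality if $\alpha<w_k$. With $\alpha_0=\min\{w_k,a/(\Lambda r^2)\}$ we obtain $\alpha_0\le\alpha\le(\Lambda/\mu)\alpha_0$. The gain is at least $\phi(\alpha_0)-\phi(0)\ge\alpha_0a/2$.
\end{proof}

Fix a design $\w$ and a hub $l$. Put $g=g_\w$, $a_k=g(l)-g(k)$ and $U=\supp(\w)\setminus\{l\}$. For $V\subseteq U$, call a design $\hat\w$ \emph{$V$-reachable} if it agrees with $\w$ outside $V\cup\{l\}$ and $h(\hat\w)\le h(\w)$. During a pass started from $\w$, the current design is $V$-reachable, where $V$ is the set of points visited so far.

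\begin{lemma}\label{L:pass}
Let $u>0$ and $R=\mu u^2/(8\Lambda^2)$. Let $\cP\subseteq U$ be a non-empty set with $a_k\ge u|k-l|$ for all $k\in\cP$, and put $A=\sum_{k\in\cP}w_ka_k$. Let $b_k\ge0$ and $B>0$ satisfy $\sum_{k\in U}b_k\le B$. Suppose that for every $V\subseteq U$ and every $V$-reachable $\hat\w$,
\begin{equation}\label{drift}
\ip g{\hat\w-\w}\le\frac R3+\sum_{k\in V}b_k+2\sum_{k\in\cP}a_k(w_k-\hat w_k)_+ .
\end{equation}
Then the gain $G$ of a pass with hub $l$, started from $\w$ and made in a uniform random order, satisfies
\[
\E\,G\ge c\,\min\{1,u^2/B\}\,\min\{u^2,A\}.
\]
\end{lemma}

\begin{proof}
Call $k\in\cP$ \emph{early} if the numbers $b_i$ of the points preceding $k$ sum to at most $R/3$. Let $A_1$ be the sum of $w_ka_k$ over the early points. Put $G_0=\mu R/(24\Lambda)$, and note that $G_0\le u^2/(8\Lambda)$. We first show that, for every order,
\begin{equation}\label{det}
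G\ge\min\{G_0,A_1/4\}.
\end{equation}

Suppose that $G<G_0$. We claim that when an early point $k$ is reached, the current design $\hat\w$ satisfies $g_{\hat\w}(l)-g_{\hat\w}(k)\ge a_k/2$. We argue by induction along the order. Every point $i\in\cP$ that precedes $k$ is early. By the induction hypothesis and Lemma \ref{L:one}, its exchange gained at least $\mu a_i(w_i-\hat w_i)_+/(4\Lambda)$. So the last term of \eqref{drift} is at most $8\Lambda G/\mu\le R/3$, and $\ip g{\hat\w-\w}\le R$.

By \eqref{curv},
\[
0\le h(\w)-h(\hat\w)\le\ip g{\hat\w-\w}-\frac\mu2\|\M(\hat\w)-\M(\w)\|^2 .
\]
Therefore $\|\M(\hat\w)-\M(\w)\|\le u/(2\Lambda)$, and the gradient of $\Psi$ has changed by at most $u/2$ in norm. It follows that
\[
g_{\hat\w}(l)-g_{\hat\w}(k)\ge a_k-u|k-l|/2\ge a_k/2,
\]
which proves the claim.

The point $k$ still has weight $w_k$ when it is reached. By Lemma \ref{L:one} its exchange gains at least $\min\{w_ka_k/4,\,u^2/(8\Lambda)\}$. Since $G<u^2/(8\Lambda)$, it gains at least $w_ka_k/4$. Summing over the early points proves \eqref{det}.

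Now generate the order by independent uniform times in $[0,1]$, and put $\beta=\min\{1,R/(6B)\}$. A given $k\in\cP$ has time at most $\beta$ with probability $\beta$. Independently, by Markov's inequality, the numbers $b_i$ of the other points with times at most $\beta$ sum to at most $R/3$ with probability at least $1/2$. Hence $\E A_1\ge\beta A/2$. Since $A_1\le A$, \eqref{det} gives $G\ge(A_1/A)\min\{G_0,A/4\}$. Taking expectations finishes the proof.
\end{proof}

\subsection{Designs close to the optimum}

In this subsection, $\w$ is a design supported in $\Y$ with gap $h>0$. We put $g=g_\w$ and $\Delta=\Delta(\Y)$, and assume that $\Delta\le h$. The equivalence theorem and \eqref{curv} give
\begin{equation}\label{growth}
\ip\rho\w+\frac\mu2\|\M(\w)-\M^*\|^2\le h .
\end{equation}
In particular $\|\nabla\Psi(\M(\w))-\B\|\le C\sqrt h$, so that
\begin{equation}\label{pert}
|g(x)-g(z_j)+\rho(x)|\le C\sqrt h\,|x-z_j|\qquad\text{for all $x\in\X$ and all $j$}.
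\end{equation}
Choose $\tilde z_j\in\Y$ with $\rho(\tilde z_j)+|\tilde z_j-z_j|^2\le\Delta$. Then
\begin{equation}\label{grid}
g(\tilde z_j)\ge g(z_j)-C\sqrt{h\Delta}.
\end{equation}

The vectors $\B^{1/2}\f(z_j)$ have equal lengths, and no two of them agree up to sign. By the Cauchy--Schwarz inequality, a suitable positive multiple $\N_i$ of $\B\HH(z_i)\B$ therefore satisfies
\begin{equation}\label{sep}
\tr\big(\N_i[\HH(z_i)-\HH(z_j)]\big)\ge1\qquad\text{for all }j\ne i .
\end{equation}

Partition $\X$ into \emph{cells} $\X_1,\dots,\X_s$ according to the nearest contact point. For the rest of this subsection, let $\sqrt h$ be less than half the smallest distance between two contact points, so that $\tilde z_j\in\X_j$. Define
\[
\lambda_j=\sup_{\Y\cap\X_j}g,\qquad\delta_j=\bar g-\lambda_j,
\]
and for $x\in\Y\cap\X_j$ put $e(x)=\lambda_j-g(x)$ and $\delta(x)=\delta_j$. Thus $\bar g-g(x)=\delta(x)+e(x)$, and both terms are non-negative.

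For $x\in\X_j$, condition (Q) bounds the right-hand side of \eqref{pert} by $\rho(x)/2+Ch$. Together with \eqref{grid}, this gives
\begin{equation}\label{lam}
-C\sqrt{h\Delta}\le\lambda_j-g(z_j)\le Ch,
\end{equation}
and then $\rho/2-Ch\le e\le3\rho/2+Ch$ on $\Y$. By (Q) and \eqref{growth},
\begin{equation}\label{ee}
\zeta(x)^2\le C\big(e(x)+h\big)\ \text{ for }x\in\Y,\qquad\ip e\w\le Ch .
\end{equation}

We use Hoffman's bound \cite{Hof} in the following form. For every matrix $\mathbf A$ there is a constant $C_{\mathbf A}$ such that, whenever the system $\mathbf A\y\le\mathbf b$ is solvable, it has a solution of norm at most $C_{\mathbf A}\|(-\mathbf b)_+\|$.

\begin{lemma}\label{L:cells}
Let $\hat\w$ be a design on $\X$ with $h(\hat\w)\le h$, and put $y_j=w(\X_j)-\hat w(\X_j)$. For vectors in $\R^s$ define $T\y=(\sum_jy_j,\ \sum_jy_j\HH(z_j))$.
\begin{enumerate}
\item[(i)] We have $\|T\y\|\le C\sqrt h$. There is a vector $\bar\y$ with $T\bar\y=T\y$ and $\|\bar\y\|_1\le C\sqrt h$ such that each $\bar y_j$ lies between $0$ and $y_j$.
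\item[(ii)] For every $\tau\ge0$,
\[
\sum_j\delta_jy_j\le C\tau\sqrt h+\sum_{j:\,\delta_j>\tau}\delta_j(y_j)_++Ch\|\y\|_1 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By (Q) and \eqref{growth}, each of $\ip\zeta\w$, $\ip\zeta{\hat\w}$ and $\|\M(\w)-\M(\hat\w)\|$ is at most $C\sqrt h$. Their sum bounds $\|T\y\|$, because $\sum_jy_j=0$.

Consider the linear system in $\bar\y$ given by $T\bar\y=T\y$ and $\min\{0,y_j\}\le\bar y_j\le\max\{0,y_j\}$. It has the solution $\y$, its matrix depends only on $Z$, and the zero vector violates only its equations. Hoffman's bound proves (i).

For (ii), the properties of $\bar\y$ give
\[
\sum_j\delta_j\bar y_j\le C\tau\sqrt h+\sum_{j:\,\delta_j>\tau}\delta_j(y_j)_+ .
\]
Since $g(z_j)$ is linear in $\HH(z_j)$ and $T(\y-\bar\y)=0$, we have $\sum_j(\bar g-g(z_j))(y_j-\bar y_j)=0$. By \eqref{lam}, $\delta_j$ differs from $\bar g-g(z_j)$ by at most $Ch$. Hence $\sum_j\delta_j(y_j-\bar y_j)\le Ch\|\y\|_1$.
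\end{proof}

\begin{lemma}\label{L:two}
Let $\tau\ge0$.
\begin{enumerate}
\item[(i)] The gap satisfies
\[
h\le\ip e\w+\sum_{j:\,\delta_j>\tau}\delta_jw(\X_j)+C\sqrt h\,\big(\tau+h+\sqrt\Delta\big).
\]
\item[(ii)] There are numbers $b_k\ge0$ with $\sum_kb_k\le Ch$ such that, for every hub $l\in\Y$, every $V\subseteq U$ and every $V$-reachable $\hat\w$,
\[
\ip g{\hat\w-\w}\le e(l)+C\sqrt h\,(\tau+h)+\sum_{k\in V}b_k+\sum_{k:\,\delta(k)>\tau}\delta(k)(w_k-\hat w_k)_+ .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply Lemma \ref{L:cells}(i) to an optimal design, which is supported on $Z$. Let $\w^*$ put weight $w(\X_j)-\bar y_j$ on $z_j$. These weights are non-negative, and $T\bar\y=T\y$ shows that $\w^*$ is again an optimal design. By concavity and \eqref{lam},
\[
h\le\ip g{\w^*-\w}\le\ip e\w+\sum_j\delta_j\bar y_j+C\sqrt{h\Delta}.
\]
Now apply Lemma \ref{L:cells}(ii) to $\w^*$, using $\|\bar\y\|_1\le C\sqrt h$ and $\bar y_j\le w(\X_j)$.

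(ii) The design $\hat\w$ is supported in $\Y$. With $\y$ as in Lemma \ref{L:cells},
\[
\ip g{\hat\w-\w}=\ip e{\w-\hat\w}+\sum_j\delta_jy_j\le e(l)+\sum_{k\in V}w_ke(k)+\sum_j\delta_jy_j .
\]
Let $l\in\X_i$. For $j\ne i$ we have $y_j\le w(V\cap\X_j)$. Let $n_j\in[1,C]$ denote the left-hand side of \eqref{sep}. Since $\sum_jy_j=0$,
\[
\sum_{j\ne i}n_jy_j=-\tr\Big(\N_i\sum_jy_j\HH(z_j)\Big)\ge-C\sqrt h .
\]
So the negative parts of the $y_j$ with $j\ne i$ sum to at most $C(w(V)+\sqrt h)$. Consequently $\|\y\|_1\le C(w(V)+\sqrt h)$.

Insert this in Lemma \ref{L:cells}(ii), and use $(y_j)_+\le\sum_{k\in\X_j}(w_k-\hat w_k)_+$. This gives the claim with $b_k=w_k(e(k)+Ch)$. These numbers sum to at most $Ch$ by \eqref{ee}.
\end{proof}

\begin{lemma}\label{L:hub}
There is a constant $p_0>0$ such that the following holds when $h$ is below a positive constant. If $0<\sigma\le\sqrt h$ and $\delta_i\le\sigma$, then with probability at least $p_0$ the perturbed point satisfies $\tilde l\in\X_i$ and $e(\tilde l)\le C\sigma\sqrt h$.
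\end{lemma}

\begin{proof}
Consider the event that $\N$ lies in a fixed small ball around $3\N_i$. Its probability is at least a constant $p_0>0$. By \eqref{sep}, on this event $\|\N\|\le C$ and $\tr(\N[\HH(z_i)-\HH(z_j)])\ge2$ for $j\ne i$. Put $\tilde\lambda_j=\lambda_j+\sigma\,\tr(\N\HH(z_j))$. Since $\delta_i\le\sigma$, we have $\tilde\lambda_j\le\tilde\lambda_i-\sigma$ for $j\ne i$.

Let $\tilde g$ be the function maximized in step 2. For $x\in\Y\cap\X_j$, \eqref{ee} and $\sigma\le\sqrt h$ give
\[
|\tilde g(x)-\tilde\lambda_j+e(x)|\le C\sigma\zeta(x)\le e(x)/2+C_1\sigma\sqrt h
\]
for a constant $C_1$. The infimum of $e$ over $\Y\cap\X_i$ is zero, so $\tilde g(\tilde l)\ge\tilde\lambda_i-C_1\sigma\sqrt h$. If $\tilde l\in\X_j$, it follows that
\[
\tilde\lambda_i-\tilde\lambda_j+e(\tilde l)/2\le2C_1\sigma\sqrt h .
\]
When $2C_1\sqrt h<1$, this forces $j=i$ and $e(\tilde l)\le4C_1\sigma\sqrt h$.
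\end{proof}

\subsection{Proof of Theorem \ref{T:main}}

Let $\w$ be the current design, with gap $h>C_0\Delta$. We shall fix a small $\theta\in(0,1/2)$, and after it a small $h_1>0$ and a large $C_0\ge1$.

It suffices to show that for one of the hubs $l^+$ and $\tilde l$, a pass started from $\w$ has expected gain at least $ch$. Indeed, given the batch, this hub comes first with probability at least $1/L$, independently of the order of the support. The later passes cannot decrease the criterion.

Put $\Gamma=\bar g-\ip g\w$. By concavity and \eqref{grid}, $h\le\Gamma+C\sqrt{h\Delta}$. For large $C_0$ we obtain $\Gamma\ge h/2$. In particular $\sigma>0$.
\bigskip

\emph{Case 1: $h>h_1$.} Take $l=l^+$, so that all $a_k\ge0$. A $V$-reachable design satisfies
\[
\ip g{\hat\w-\w}=\sum_{k\in V}a_k(w_k-\hat w_k)\le\sum_{k\in V}w_ka_k .
\]
Apply Lemma \ref{L:pass} with $b_k=w_ka_k$, $B=\Gamma$, $\cP=\{k\in U:a_k\ge\Gamma/2\}$ and $u=\Gamma/(2D)$. Then $A\ge\Gamma/2$. Since $\Gamma\ge h_1/2$, the expected gain is at least a positive constant. Since $h\le\bar h$, it is at least $ch$.
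\bigskip

\emph{Case 2: $h\le h_1$ and $\sigma\le\theta\sqrt h$.} From \eqref{sigma} and $\bar g-g=\delta+e$ we obtain
\begin{equation}\label{low}
\sum_{j:\,\delta_j>2\sigma}\delta_jw(\X_j)\le2\sigma^2,\qquad\sum_{k:\,\delta(k)>\sigma}w_ke(k)\le\sigma^2 .
\end{equation}
Lemma \ref{L:two}(i) with $\tau=2\sigma$ gives $\ip e\w\ge3h/4$, provided that $\theta$, $h_1$ and $1/C_0$ are small. Since $\sigma^2\le h/4$, the second inequality in \eqref{low} shows that some cell $\X_i$ has
\[
\delta_i\le\sigma\qquad\text{and}\qquad\sum_{k\in\X_i}w_ke(k)\ge\frac h{2s}.
\]
By Lemma \ref{L:hub}, with probability at least $p_0$ the hub $l=\tilde l$ lies in $\X_i$ and satisfies $e(l)\le C\theta h$. Condition on such a hub. For small $\theta$ we have $e(l)\le h/(8s)$.

Let $\cP$ be the set of support points $k\in\X_i$ with $e(k)\ge h/(4s)$. For these points $a_k=e(k)-e(l)\ge e(k)/2$, and therefore $A\ge h/(8s)$. By \eqref{ee},
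\[
|k-l|\le\zeta(k)+\zeta(l)\le C\sqrt{e(k)}\qquad\text{for }k\in\cP .
\]
So $a_k\ge u|k-l|$ with $u=c_1\sqrt h$, where $c_1>0$ does not depend on $\theta$, $h_1$ or $C_0$. The number $R$ of Lemma \ref{L:pass} is thus a fixed multiple of $h$.

By Lemma \ref{L:two}(ii) with $\tau=2\sigma$, and by the first inequality in \eqref{low},
\[
\ip g{\hat\w-\w}\le C(\theta+\sqrt{h_1})\,h+\sum_{k\in V}b_k .
\]
For small $\theta$ and $h_1$ this implies \eqref{drift}, with $B=Ch$. Lemma \ref{L:pass} gives a conditional expected gain of at least $ch$, and hence an expected gain of at least $p_0ch$. From now on $\theta$ is fixed.
\bigskip

\emph{Case 3: $h\le h_1$ and $\sigma>\theta\sqrt h$.} Take $l=l^+$, so that $e(l)=\delta(l)=0$ and $a_k=\bar g-g(k)$. Put $\theta_0=\theta$ and $\theta_{q+1}=c_2\theta_q^2$, with a small constant $c_2\le1$. The $s+1$ intervals $(\theta_{q+1}\sqrt h,\theta_q\sqrt h]$, $q=0,\dots,s$, are disjoint. So one of them contains none of $\delta_1,\dots,\delta_s$. For this $q$, set
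\[
\tau=\theta_{q+1}\sqrt h,\qquad\cP=\{k\in U:a_k\ge\theta_q\sqrt h\},\qquad u=\theta_q\sqrt h/D .
\]
Every support point with $a_k>\sigma$ belongs to $\cP$, so \eqref{sigma} gives $A\ge\sigma^2>\theta^2h$. Every support point with $\delta(k)>\tau$ has $a_k\ge\delta(k)>\theta_q\sqrt h$, and also belongs to $\cP$. Lemma \ref{L:two}(ii) therefore gives
\[
\ip g{\hat\w-\w}\le C\big(c_2\theta_q^2+\sqrt{h_1}\big)h+\sum_{k\in V}b_k+\sum_{k\in\cP}a_k(w_k-\hat w_k)_+ .
\]
Here $R=\mu\theta_q^2h/(8\Lambda^2D^2)$. Choose $c_2$ so that $Cc_2\theta_q^2h\le R/6$; this choice does not depend on $q$. Then choose $h_1$ so small that $C\sqrt{h_1}\,h\le R/6$ for all $q\le s$. Now \eqref{drift} holds with $B=Ch$. Since $\theta_q\ge\theta_s$, Lemma \ref{L:pass} gives an expected gain of at least $ch$.
\bigskip

This proves \eqref{contr}. Let $H_t$ equal $h(\w^t)$ if $h(\w^t)>C_0\Delta$, and zero otherwise. The gaps never increase, so \eqref{contr} gives $\E H_{t+1}\le(1-c_0/L)\,\E H_t$. Both bounds in \eqref{rate} follow, the second by Markov's inequality. \qed

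\section{Proofs of the Lower Bounds}

\subsection{Proof of Proposition \ref{P:nec}}

The proof compares the gap with the distance over which weight must be transported. The relation between second-order conditions and growth in transport distances is studied in \cite{WW}.

Obtain $\w^0$ from the optimal design by splitting the weight of $z$ equally between $z+\eta\v$ and $z-\eta\v$. As $\eta\to0$, we have $\ip\rho{\w^0}=o(\eta^2)$ and $\|\M(\w^0)-\M^*\|=O(\eta^2)$. By \eqref{curv}, $h(\w^0)=o(\eta^2)$. On the other hand, $\ip\zeta{\w^0}$ is at least a positive multiple of $\eta$.

An optimal exchange of weight $\alpha$ between $k$ and $l$ changes $\ip\zeta\w$ by at most $|\alpha|\,|k-l|$. By \eqref{curv} and the optimality of $\alpha$, it gains at least $\mu\alpha^2|k-l|^2/2$. The total gain of iteration $t$ is at most $h(\w^t)$. By the Cauchy--Schwarz inequality, this iteration changes $\ip\zeta\w$ by at most $(2n_th(\w^t)/\mu)^{1/2}$.

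Suppose that the stated bound holds. Then $\E\ip\rho{\w^t}\to0$ by \eqref{growth}. Since $\X$ is compact and $\rho$ vanishes only on $Z$, also $\E\ip\zeta{\w^t}\to0$. Hence
\[
\ip\zeta{\w^0}\le\sum_{t\ge0}\big(2n_t\,C(1-c)^th(\w^0)/\mu\big)^{1/2}=O\big(\sqrt{h(\w^0)}\big)=o(\eta),
\]
which is a contradiction. \qed

\subsection{Proof of Proposition \ref{P:rex}}

\emph{The model.} Let $\varphi>0$ be a small angle, to be chosen in terms of $L$. The design space consists of four segments:
\[
\X=[\tfrac12,1]\times\{0,\varphi,-\varphi,\pi\},\qquad\f(r,\omega)=\sqrt{2r}\,\big(\cos(\omega/2),\sin(\omega/2)\big)'.
\]
The optimal information matrix is the identity, and $\rho(r,\omega)=2(1-r)$. So $Z$ consists of the four endpoints with $r=1$, and (Q) holds. Some optimal design gives positive weight to all four of them.

Put $\u_\omega=(\cos\omega,\sin\omega)'$. For a design $\w$, define
\[
\v=(v_1,v_2)'=-\frac{\sum_xw_xr_x\u_{\omega_x}}{\sum_xw_xr_x}.
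\]
Inverting the $2\times2$ matrix $\M(\w)$ shows that $g_\w(r,\omega)$ is a positive multiple of $r(1+\v'\u_\omega)$.

Let $\eta>0$ be small, and put $K=\lfloor c_1\eta^{-1/2}\rfloor$ with a small constant $c_1>0$. On the segment with angle $0$, the set $\Y$ contains the endpoint and $K$ \emph{inner points} with $1-r\in[\eta,\eta+\eta^2]$. On each of the other segments it contains $L$ points with $1-r\in[0,\eta^2]$, including the endpoint.

To obtain $\w^0$, start from the optimal design above and spread the weight of $(1,0)$ equally over the inner points. Then adjust the weights of the other three endpoints by $O(\eta)$ so that $\v=(0,\eta/\varphi)'$. This is possible because $\u_\varphi$, $\u_{-\varphi}$ and $\u_\pi$ are affinely independent. We have $h(\w^0)=O(\eta)$.
\bigskip

\emph{Single exchanges.} Suppose that $\v=O(\eta)$, that the hub $l$ has angle $\varphi$, and that $(1,0)$ is not in the support. An exchange within the segment of the hub changes $\v$ by $O(\eta^2)$. For a support point $k$ with angle $\omega\ne\varphi$, the difference $g_\w(l)-g_\w(k)$ is a positive multiple of
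\[
\v'(\u_\varphi-\u_\omega)+\eta\,1_{\{\omega=0\}}+O(\eta^2).
\]
Moving a weight $\alpha=O(\eta)$ from $k$ to $l$ changes $\v$ by $-\alpha(\u_\varphi-\u_\omega)+O(\eta^2)$. So the optimal step is $O(\eta)$. Up to an error $O(\eta^2)$, it moves $\v$ perpendicularly towards the line
\[
\v'(\u_\varphi-\u_\omega)+\eta\,1_{\{\omega=0\}}=0,
\]
and it reaches this line unless the point giving weight is emptied.

A run of consecutive exchanges with inner points amounts to one such move, with an error $O(K\eta^2)=o(\eta)$. Counted in this way, an iteration whose hubs all have angle $\varphi$ consists of at most $L(6L+1)$ moves.

Introduce the coordinates $P=v_1/\eta$, $S=\varphi v_2/\eta$ and $J=P+S/2$. On bounded sets, and up to errors $O(\varphi^2)+o(1)$ as $\eta\to0$, the moves are as follows.
\begin{itemize}
\item For $\omega=0$, $J$ is fixed and $S$ moves towards $-1$. If $S>-1$, it reaches $-1$.
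\item For $\omega=\pi$, $S$ is fixed and $J$ moves towards $0$. If $J>0$ and $k=(1,\pi)$, it reaches $0$.
\item For $\omega=-\varphi$, $P$ is fixed and $S$ moves towards $0$.
\end{itemize}
Here we assume that the inner points and $(1,\pi)$ are never emptied, which we check below.
\bigskip

\emph{An invariant.} We claim that the conditions
\begin{equation}\label{inv}
-\tfrac14\le P\le L+1,\qquad\tfrac34\le|S|\le\tfrac54,\qquad(1,0)\notin\supp(\w)
\end{equation}
are preserved by every iteration in which the ordered support ends with an inner point. They hold for $\w^0$. By symmetry we may assume that $S>0$.

After a common shift and scaling, and up to the same errors, the sensitivities of the endpoints with angles $0,\varphi,-\varphi,\pi$ are $P$, $P+S$, $P-S$ and $-P$. The second of these exceeds the others by at least $1/4$. So the batch consists of the $L$ points with angle $\varphi$, and $(1,0)$ does not enter the support.

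First ignore the errors. Throughout the iteration $S\ge-1$, and the last move gives $S=-1$. Initially $J>0$. Moves with $\omega=\pi$ take $J$ towards zero. Moves with $\omega=-\varphi$ decrease $J$ only while $S>0$, and by at most $5/8$ in total. Hence $J\ge-5/8$ throughout.

After the last exchange with $(1,\pi)$ we have $J\le0$. At most $L$ moves with $\omega=-\varphi$ follow, and each raises $J$ by at most $1/2$. At the end of the iteration, therefore,
\[
S=-1,\qquad P=J+\tfrac12\in\big[-\tfrac18,\tfrac{L+1}2\big].
\]
These values satisfy \eqref{inv} with a margin of $1/8$. The number of moves is bounded in terms of $L$. So the accumulated errors stay below this margin if we choose first $\varphi$ and then $\eta$ sufficiently small. This proves the claim.
\bigskip

\emph{Conclusion.} In each iteration, the ordered support fails to end with an inner point with probability at most $3L/K$. With probability at least $1/2$, no failure occurs in the first $\lfloor K/(6L)\rfloor$ iterations.

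During these iterations each inner point, and the point $(1,\pi)$, takes part in at most $K$ exchanges of size $O(\eta)$. An inner point starts with a weight of order $1/K$, and $\eta K^2\le c_1^2$. For small $c_1$, all these points therefore keep at least half of their initial weight, as was assumed above.

By \eqref{growth}, the gap stays above $c_3\eta$ for a constant $c_3>0$. Taking $\eta=\epsilon/c_3$ finishes the proof. \qed

\end{document}
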